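\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pgo}{P_{\mathrm{go}}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\InEqt}{\mathrm{InEqt}}
\newcommand{\InEql}{\mathrm{InEql}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wmax}{w_{\max}}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Equity and Equality under Artificial Currency Incentives:
An Elementary Convergence Proof for Two Resources}
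\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pedroso, Agazzi, Heemels, and Salazar proposed artificial currency prices that
steer a repeated weighted congestion game with two resources close to its system
optimum, with either perfect equity or a prescribed level of equality. Their
convergence proof rests on the ergodic theory of finite Markov chains. We give a
short proof from two facts: wallets stay bounded, and deleting a day on which a
player is absent does not change the wallet. The setting is theirs, with a
continuum of players, a participation probability below one, and equilibria in
which the first resource remains strictly faster. The proof also covers
irrational prices, so the system optimum is reached exactly in the limit. For
equality, with weights bounded and bounded away from zero, we bound the rounding
error by the modulus of continuity of the latencies. This recovers the original
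square-root bound for $1/2$-H\"older latencies, and an example shows that this
bound can fail for merely continuous ones. The example also shows that the
prescribed inequality need not be the smallest possible, and we identify the
prices that minimize it at the given optimum.
\end{abstract}

\section{Introduction}

Selfish users of a congested resource generally settle on an inefficient
allocation. Tolls can correct this, but they favor those who can pay. When the
allocation is repeated, an artificial currency (AC) offers an alternative: users
earn it by accepting a slow resource and spend it on a fast one, so that they
take turns. Schemes of this kind were studied with bidding in~\cite{Censi} and
with posted prices in~\cite{Salazar,Routing}.

Pedroso, Agazzi, Heemels, and Salazar~\cite{Source} considered two resources and
users of different weights. They distinguished \emph{equity}, meaning the same
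average latency for everybody, from \emph{equality}, meaning the same average
latency per unit weight. Their main results~\cite[Theorems~2 and~3]{Source} give
a pricing policy for each goal. They assert that, from a suitable initial AC
distribution, the societal cost and the fairness metric converge to within a
chosen tolerance of their targets.

The proofs known to us~\cite{Salazar,Source} first establish convergence of the
whole AC distribution. In~\cite{Source}, rational prices confine each wallet to
a lattice, a coprimality argument gives irreducibility, and the
Perron--Frobenius theorem gives a limit on each lattice. These limits are then
integrated over the initial wallets. For equality, the population is also split
into weight brackets, each with its own chain.

The theorems need much less. With two resources, a player's expected payment
determines the probability of each choice. It is therefore enough to show that
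the \emph{expected payment} tends to zero. We obtain this from one identity,
which compares $t$ days with $t+1$ days of which one is idle.

The ingredients have precedents. The threshold form of the best response and the
resulting bound on wallets come from~\cite{Salazar}. The use of that bound to
compute a player's long-run share of each resource appears in the proof
of~\cite[Lemma~3]{Source}. Our idle-day estimate is an instance of the classical
fact that consecutive powers of a lazy Markov operator are close;
see~\cite{FoguelWeiss}, \cite[Chap.~5]{LevinPeres}, and~\cite[Sec.~4]{Baillon}.
We prove all three directly. What we add is the observation that they suffice,
with no need for a limiting AC distribution.

\emph{Statement of Contributions}: First, we give an elementary proof of one
convergence theorem for real, weight-dependent prices. As in~\cite{Source}, it
concerns equilibria in which the first resource remains strictly faster. The
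equity and equality theorems follow by substituting their prices, and both now
include zero tolerance. Second, we correct two points in the equality theorem.
Its $\sqrt{\epsilon}$ error bound is false for general continuous latencies. We
prove a bound valid for all of them, which implies the original one for
$1/2$-H\"older latencies. Also, the inequality it calls optimal is not always
minimal. We prove convergence to that value, and we give prices that attain the
minimum at the given system optimum.

\emph{Organization}: Section~\ref{sec:problem} recalls the model, and
Section~\ref{sec:design} states the results. Section~\ref{sec:example} gives the
example behind the two corrections, and Section~\ref{sec:conclusions} concludes.
The proofs are in the Appendix.

\emph{Notation}: We write $\one\{\cdot\}$ for an indicator, $\sigma[Y]$ for the
standard deviation of $Y$, and $\clip_{[a,b]}(s)$ for the point of $[a,b]$
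nearest to $s$.

\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{Source}. The players are the points of $\Omega=[0,1]$
with Lebesgue measure $\Prob$, so their attributes are random variables. A
player has a weight $W>0$, with $\E[W]<\infty$, and a finite initial AC level
$K_0\ge0$. On day $t=0,1,\dots$ the player participates if $P_t=1$ and is idle
if $P_t=0$, where $\Prob(P_t=1)=\Pgo\in(0,1)$. The urgencies $U_t\ge0$ have a
common continuous distribution function and a finite mean $\bar u$. The pair
$(W,K_0)$ and all the $P_t$ and $U_t$ are mutually independent. By an
\emph{initial AC level distribution} we mean the law of $K_0$ given $W$.

A decision outcome is a random variable $A_t$ that equals $0$ for idle players
and the chosen resource $r\in\{1,2\}$ for the others. The loads are
\[
 \w^{A_t}_r:=\E[W\one\{A_t=r\}]/\E[W],
\]
and they sum to $\Pgo$. Resource $r$ has latency $l_r(\w^{A_t}_r)$, where
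$l_r:[0,1]\to[0,\infty)$ is continuous and strictly increasing.

\subsection{Artificial Currency Mechanism}

A \emph{pricing policy} is a Borel function $\p=[\p_1\;\p_2]^\top$ of the weight
with $\p_2\le0\le\p_1$ and $\p_2<\p_1$. Both policies of~\cite{Source} have this
form. A participant may choose $r$ only if $K_t\ge\p_r(W)$, and then
$K_{t+1}=K_t-\p_r(W)$. An idle player has $K_{t+1}=K_t$.

\subsection{Players' Decision Model}

Let $T\in\mathbb N$ be the planning horizon and put $h:=\Pgo T$. A participant
plans to use resource~1 in a fraction $y$ of future games, and assigns to an
affordable resource $r$ the cost
\begin{equation}\label{eq:cost}
\begin{split}
 c^r=\min_{y\in[0,1]}\;&U_tl_r+\bar uh\,\big(yl_1+(1-y)l_2\big)\\
 \text{s.t.}\;\;&K_t-\p_r-h\big(y\p_1+(1-y)\p_2\big)\ge0.
\end{split}
\end{equation}
Here the latencies are evaluated at the current loads and the prices at $W$. An
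outcome is a Nash equilibrium (NE) if every participant chooses an affordable
resource of least cost.

\begin{definition}
A trajectory $(K_t,A_t)_{t\ge0}$ is \emph{ordered} if, for every $t$, the
outcome $A_t$ is a NE and $l_1(\w_1^{A_t})<l_2(\w_2^{A_t})$.
\end{definition}

Restricting attention to these trajectories is the standing convention
of~\cite[Sec.~III-A]{Source}, and we keep it. When the two latencies are equal,
every affordable choice is a best response. We make no claim about such
equilibria.

\subsection{Efficiency}

Let $C\ge0$ be the societal cost, and let $\ws$ minimize it over nonnegative
loads that sum to $\Pgo$. Put $C^\star:=C(\ws)$ and $l_r^\star:=l_r(\ws_r)$. The
price of anarchy is
\[
 \PoA_t:=C(\w^{A_t})/C^\star .
\]
This is the ratio bounded in the proofs of~\cite{Source}. The definition
displayed there divides the worst equilibrium cost by the best one. Among
equilibria with $l_1<l_2$, that ratio equals $1$ by Lemma~\ref{lem:rule} below.

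\subsection{Fairness: Equality and Equity}

Let $N_t:=\sum_{s=0}^tP_s$. The average latency of a player is
\[
 L_t:=\frac1{N_t}\sum_{s\le t:\,P_s=1}l_{A_s}(\w^{A_s}_{A_s}),
\]
with $L_t:=0$ if $N_t=0$. Inequity and inequality are $\InEqt_t:=\sigma[L_t]$
and $\InEql_t:=\sigma[L_t/W]$.

\subsection{Pricing Policy Design Problem}

\begin{problem}
Find prices for which $\PoA_t\to1$ and for which $\InEqt_t$, or $\InEql_t$, has
the smallest possible limit.
\end{problem}

\section{Pricing Policy Design}\label{sec:design}

As in~\cite{Source}, we assume that $\ws_1,\ws_2>0$, that $C^\star>0$, that
$l_1^\star<l_2^\star$, and that $v\mapsto C([v\;\;\Pgo-v]^\top)$ is Lipschitz on
$[0,\Pgo]$ with constant $L_C>0$.

For $\delta>0$, the rounding function $\rat_\delta$ of~\cite{Source} vanishes at
$0$, takes a constant positive rational value on each interval
$((j-1)\delta,j\delta]$, $j\ge1$, and satisfies $|\rat_\delta(s)-s|<\delta$. We
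also put $\rat_0(s):=s$, so that $\delta=0$ means no rounding.

\subsection{Well-posedness and Convergence}

It is convenient to measure currency in units of the price gap. Define
\[
 X:=\frac{-\p_2(W)}{\p_1(W)-\p_2(W)},\qquad
 Z_t:=\frac{K_t}{\p_1(W)-\p_2(W)}.
\]
In these units resource~1 costs $1-X$ and resource~2 earns $X$, so
\begin{equation}\label{eq:balance}
 Z_t-Z_{t+1}=\one\{A_t=1\}-XP_t .
\end{equation}
We call $X\in[0,1]$ the \emph{break-even share}: a player who uses resource~1 in
this fraction of games neither gains nor loses currency. For $r\in\{1,2\}$ put
\[
 y_r:=\min\{1,\;X+(Z_t+X-\one\{r=1\})/h\}.
\]
Under the \emph{threshold rule}, a participant chooses resource~1 exactly when
\begin{equation}\label{eq:rule}
 Z_t\ge1-X\quad\text{and}\quad U_t\ge\bar uh\,(y_2-y_1).
\end{equation}
The rule involves neither the latencies nor the date. It defines a
\emph{threshold trajectory} from any $(W,K_0)$, whether or not its outcomes are
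equilibria.

\begin{lemma}\label{lem:rule}
The threshold rule gives a NE whenever its loads satisfy $l_1<l_2$. Every
ordered trajectory agrees almost surely with the threshold trajectory from the
same $(W,K_0)$. Along the threshold trajectory,
\begin{equation}\label{eq:bound}
 0\le Z_t\le M:=\max\{Z_0,h+1\}\quad\text{for all }t.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The next theorem says that the break-even share determines all the limits of
interest.

\begin{theorem}\label{thm:main}
For any pricing policy, define
\begin{align*}
 \wb_1&:=\Pgo\,\E[WX]/\E[W],\qquad \wb_2:=\Pgo-\wb_1,\\
 \bar L&:=X\,l_1(\wb_1)+(1-X)\,l_2(\wb_2).
\end{align*}
\begin{enumerate}
\item[(i)] Along every ordered trajectory, $\w^{A_t}\to\wb$ and $L_t\to\bar L$
almost surely. Moreover, $\PoA_t\to C(\wb)/C^\star$ and
$\InEqt_t\to\sigma[\bar L]$. If $W$ is bounded away from zero, then
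$\InEql_t\to\sigma[\bar L/W]$.
\item[(ii)] If $l_1(\wb_1)<l_2(\wb_2)$, then some initial AC level distribution
admits an ordered trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{remark}
The initial distribution in (ii) is obtained by running the threshold rule from
empty wallets for finitely many days. It does not depend on $W$ if the prices do
not. The theorem says nothing about convergence of the law of $K_t$, which is an
intermediate step in~\cite{Source} and is not needed here.
\end{remark}

\subsection{Design for Equity}

A constant break-even share makes $\bar L$ constant. This
gives~\cite[Theorem~2]{Source}, together with the exact case $\epsilon=0$.

\begin{theorem}\label{thm:equity}
Let $S>0$, let $\epsilon\ge0$ be sufficiently small, and put
\begin{gather*}
 \p(w)=S\,[\rat_\delta(\ws_2/\ws_1)\;\;-\!1]^\top,\\
 \delta=\frac{\epsilon\Pgo C^\star}{\ws_1(L_C\ws_1+\epsilon C^\star)}.
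\end{gather*}
Then some initial AC level distribution admits an ordered trajectory. Along
every ordered trajectory, $\PoA_t$ and $\InEqt_t$ converge, with
\[
 \lim_{t\to\infty}\PoA_t\le1+\epsilon,\qquad \lim_{t\to\infty}\InEqt_t=0 .
\]
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\subsection{Design for Equality}

Assume now that $0<\wmin\le W\le\wmax<\infty$. The design of~\cite{Source} makes
latency proportional to weight wherever this is possible. With
$\xi:=\Pgo l_2^\star/(l_2^\star-l_1^\star)\ge\Pgo$, it prescribes the usage
probabilities
\[
 n_1(w,\theta):=\clip_{[0,\Pgo]}\!\Big(\xi-\frac w\theta(\xi-\ws_1)\Big),
 \quad n_2:=\Pgo-n_1,
\]
at a parameter $\theta^\star>0$ that solves
\begin{equation}\label{eq:theta}
 \E[Wn_1(W,\theta^\star)]=\ws_1\E[W].
\end{equation}
A solution exists because the left side is continuous in the parameter, with
limits $0$ at $0$ and $\Pgo\E[W]$ at $\infty$. The prescribed share, latency,
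and inequality are
\begin{gather*}
 X^\star:=n_1(W,\theta^\star)/\Pgo,\qquad
 L^\star:=X^\star l_1^\star+(1-X^\star)l_2^\star,\\
 \InEql^\star:=\sigma[L^\star/W].
\end{gather*}
This is the value $\InEql^\star$ used in the proof of~\cite[Theorem~3]{Source}.
Finally, let
\[
 \omega(s):=\max_{r\in\{1,2\}}\;\max_{v\in[0,1],\,|v-\ws_r|\le s}
 |l_r(v)-l_r^\star|.
\]
By continuity of the latencies, $\omega(s)\to0$ as $s\to0$.

\begin{theorem}\label{thm:equality}
Let $\theta^\star$ solve \eqref{eq:theta}, let $S>0$, and let $\epsilon\ge0$ be
sufficiently small. With $\delta=\epsilon\Pgo C^\star/L_C$ and
$n_r=n_r(w,\theta^\star)$, put
\[
 \p(w)=\begin{cases}
 S\,\big[\rat_\delta(\frac{n_2}{n_1})\;\;-\!1\big]^\top,&w\le\theta^\star,\\[3pt]
 S\rat_\delta\!\big(\frac{\ws_2}{\ws_1}\big)
 \big[1\;\;-\!\rat_\delta(\frac{n_1}{n_2})\big]^\top,&w>\theta^\star.
 \end{cases}
\]
Then some initial AC level distribution admits an ordered trajectory. Along
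every ordered trajectory, $\PoA_t$ and $\InEql_t$ converge, with
$\lim_t\PoA_t\le1+\epsilon$ and
\begin{equation}\label{eq:error}
 \big|\lim_{t\to\infty}\InEql_t-\InEql^\star\big|
 \le\frac{(l_2^\star-l_1^\star)\delta+\omega(\Pgo\delta)}{\wmin}.
\end{equation}
If $\omega(s)=O(\sqrt s)$, there is a constant $D>0$ for which this error is
less than $\sqrt{D\epsilon}$ for all sufficiently small $\epsilon>0$. If
$\omega(s)=o(\sqrt s)$, as for Lipschitz latencies, every $D>0$ has this
property.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

\begin{remark}\label{rem:rate}
In~\cite[Theorem~3]{Source}, the bound $\sqrt{D\epsilon}$ is stated for all
continuous latencies. Its proof evaluates the limiting latencies at $\ws$ rather
than at $\wb$, which drops the term $\omega$ in \eqref{eq:error}.
Section~\ref{sec:example} shows that the bound is false in that generality.
Continuity alone still makes the error tend to zero with $\epsilon$, and the
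error vanishes at $\epsilon=0$.
\end{remark}

The value $\InEql^\star$ is called optimal in~\cite{Source}, but
Section~\ref{sec:example} shows that it can be improved. The following
supplement, which the theorems above do not use, gives the minimum.

\begin{proposition}\label{prop:opt}
Assume $0<\wmin\le W\le\wmax<\infty$. Among pricing policies with $\wb=\ws$, the
limiting inequality $\sigma[\bar L/W]$ is minimized by the continuous policy
$\p(w)=[1-x(w)\;\;-\!x(w)]^\top$, where
\[
 x(w)=\frac{l_2^\star-\clip_{[l_1^\star,l_2^\star]}(mw+\lambda w^3)}
 {l_2^\star-l_1^\star}
\]
for suitable $m,\lambda\in\mathbb R$. Some initial AC level distribution admits
an ordered trajectory for this policy, and along it $\PoA_t\to1$.
\end{proposition}
\begin{proof}
See Appendix~E.
\end{proof}

\section{Numerical Example}\label{sec:example}

Let $W$ be uniform on $\{1,2,3\}$, and list functions of $W$ by their three
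values. Take $\ws=\Pgo[3/4\;\;1/4]^\top$, $C(\w)=1+|\w_1-\ws_1|$, and
\[
 l_1(v)=2+\sqrt[3]{v-\ws_1},\qquad l_2(v)=4+v-\ws_2 .
\]
The standing assumptions hold with $C^\star=L_C=1$. We have $\xi=2\Pgo$, and
$\theta^\star=5/2$ solves \eqref{eq:theta} with $X^\star=(1,1,1/2)$. Hence
$L^\star/W=(2,1,1)$ and $(\InEql^\star)^2=2/9$.

\emph{The square-root bound fails.} Let $\delta=\epsilon\Pgo$ be the reciprocal
of a large integer, and let $\rat_\delta$ round to the midpoint of each
interval. Then $\rat_\delta(1)=1-\delta/2$, and the prices of
Theorem~\ref{thm:equality} give
\[
 X=\Big(1,\,1,\,\frac12-\frac{\delta}{8-2\delta}\Big),\qquad
 \wb_1=\ws_1-\eta^3,
\]
where $\eta^3:=\Pgo\delta/(16-4\delta)$. Thus $l_1(\wb_1)=2-\eta$ and
\begin{gather*}
 \bar L/W=(2-\eta,\;1-\eta/2,\;1-\eta/6)+O(\eta^3),\\
 \Var[\bar L/W]=\tfrac29-\tfrac8{27}\eta+O(\eta^2).
\end{gather*}
By Theorem~\ref{thm:main}, the limiting inequality differs from $\InEql^\star$
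by an amount of exact order $\epsilon^{1/3}$, along every ordered trajectory.
For any fixed $D$, this exceeds $\sqrt{D\epsilon}$ once $\epsilon$ is small.

\emph{The prescribed inequality is not minimal.} The prices $[1-X\;\;-\!X]^\top$
with $X=(1,17/20,3/5)$ give $\wb=\ws$ and $\bar L/W=(2,23/20,14/15)$. The
variance is $3433/16200$, which is less than $2/9$. This computation uses only
$l_1^\star=2$ and $l_2^\star=4$, so it applies to smooth latencies as well.

\section{Conclusions}\label{sec:conclusions}

Along ordered trajectories of the two-resource game, bounded wallets and random
absences force each player's expected payment to zero. The break-even share then
determines the limiting loads and both fairness metrics, and the designs
of~\cite{Source} reduce to choosing this share. With three or more resources,
budget balance no longer determines the usage probabilities, so a further
argument would be needed.

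\section*{Appendix: Proofs of Section~\ref{sec:design}}

\subsection*{A. Proof of Lemma~\ref{lem:rule}}

Suppose that $l_1<l_2$ at the current loads. In normalized units, the constraint
in \eqref{eq:cost} reads
\[
 h(y-X)\le Z_t+X-\one\{r=1\},
\]
and its right side is nonnegative for affordable $r$. The objective is
nonincreasing in $y$, so $y_r$ is a minimizer. Resource~2 is always affordable,
and resource~1 is affordable exactly when $Z_t\ge1-X$. In that case
\[
 c^2-c^1=(l_2-l_1)\big(U_t-\bar uh(y_2-y_1)\big).
\]
Hence \eqref{eq:rule} is a best response, and it is the only one unless
$U_t=\bar uh(y_2-y_1)$. Along the threshold trajectory this tie has probability
zero, because $U_t$ is atomless and independent of $(W,K_t)$. Induction on $t$
gives the claimed agreement.

Wallets are nonnegative because choices are affordable. If $Z_t\ge(h+1)(1-X)$,
then $y_1=y_2=1$, so a participant chooses resource~1 and the wallet does not
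grow. Otherwise $Z_{t+1}\le(h+1)(1-X)+X\le h+1$. This proves \eqref{eq:bound}.
\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:rule}, it suffices for (i) to study threshold trajectories.
The first two steps apply to all of them, ordered or not.

\emph{Loads.} Write $\E_0$ and $\Prob_0$ for expectation and probability given
$(W,K_0)$. Under this conditioning $X$ and $M$ are constants. Fix
$s\in\{0,\dots,t\}$. If $P_s=0$, then day $s$ leaves the wallet unchanged, and
the other $t$ days apply one and the same update to independent, identically
distributed inputs. So, given $P_s=0$, the variable $Z_{t+1}$ has the law of
$Z_t$, and
\[
 \E_0[(1-P_s)Z_{t+1}]=(1-\Pgo)\,\E_0[Z_t].
\]
Average over $s$ and subtract $(1-\Pgo)\E_0[Z_{t+1}]$ to get
\[
 \E_0\Big[\Big(\Pgo-\frac{N_t}{t+1}\Big)Z_{t+1}\Big]
 =(1-\Pgo)\,\E_0[Z_t-Z_{t+1}].
\]
Now $N_t/(t+1)$ has mean $\Pgo$ and variance $\Pgo(1-\Pgo)/(t+1)$. Applying
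\eqref{eq:bound} and the Cauchy--Schwarz inequality on the left, and
\eqref{eq:balance} on the right, we obtain
\[
 \big|\Prob_0(A_t=1)-\Pgo X\big|\le M\sqrt{\frac{\Pgo}{(1-\Pgo)(t+1)}}\,.
\]
Since $\w_1^{A_t}=\E[W\,\Prob_0(A_t=1)]/\E[W]$ and $W$ is integrable, dominated
convergence gives $\w^{A_t}\to\wb$. Hence $\PoA_t\to C(\wb)/C^\star$.

\emph{Latencies.} Summing \eqref{eq:balance} gives
\[
 \Big|\sum_{s=0}^t\one\{A_s=1\}-XN_t\Big|=|Z_0-Z_{t+1}|\le M.
\]
Almost surely $N_t\to\infty$, so the fraction of a player's games spent on
resource~1 tends to $X$. Also $l_r(\w_r^{A_s})\to l_r(\wb_r)$. Replacing each
latency in $L_t$ by its limit therefore changes $L_t$ by an average of the first
$N_t$ terms of a null sequence. It follows that $L_t\to\bar L$ almost surely.
The variables $L_t$ are uniformly bounded, and so are the $L_t/W$ when $W$ is
bounded away from zero. Their standard deviations thus converge, which proves
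(i).

\emph{Initial distribution.} Run the threshold rule from $K_0=0$. Its loads tend
to $\wb$, so under the hypothesis of (ii) they satisfy $l_1<l_2$ from some day
$t_0$ onward. Take the law of $K_{t_0}$ given $W$ as the initial distribution.
The new threshold trajectory has on day $t$ the loads that the old one had on
day $t_0+t$. By Lemma~\ref{lem:rule}, it is ordered. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm:equity}}

Put $\rho=\ws_2/\ws_1$ and $q=\rat_\delta(\rho)$. Then $X=1/(1+q)$ is constant,
so $\sigma[\bar L]=0$. Since $\wb_1=\Pgo/(1+q)$ and $\ws_1=\Pgo/(1+\rho)$,
\[
 |\wb_1-\ws_1|=\frac{\ws_1|q-\rho|}{1+q}
 \le\frac{\ws_1\delta}{\Pgo/\ws_1-\delta}=\frac{\epsilon C^\star}{L_C}.
\]
Thus $C(\wb)\le(1+\epsilon)C^\star$, and $l_1(\wb_1)<l_2(\wb_2)$ for small
$\epsilon$ by continuity. Apply Theorem~\ref{thm:main}. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:equality}}

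The function $n_1(\cdot,\theta^\star)$ is nonincreasing and equals $\ws_1$ at
$\theta^\star$, so the denominators in the prices are positive. If
$W\le\theta^\star$, then
\[
 X=\frac1{1+\rat_\delta(n_2/n_1)},\qquad X^\star=\frac1{1+n_2/n_1}.
\]
If $W>\theta^\star$, the same formulas hold for $1-X$ and $1-X^\star$ with $n_1$
and $n_2$ exchanged. As $s\mapsto1/(1+s)$ is $1$-Lipschitz on $[0,\infty)$, we
have $|X-X^\star|\le\delta$. By \eqref{eq:theta},
\[
 |\wb_1-\ws_1|\le\Pgo\delta\le\epsilon C^\star/L_C .
\]
Again $C(\wb)\le(1+\epsilon)C^\star$, and Theorem~\ref{thm:main} applies for
small $\epsilon$. Moreover,
\[
 |\bar L-L^\star|\le(l_2^\star-l_1^\star)\delta+\omega(\Pgo\delta).
\]
Dividing by $W$ and using $|\sigma[Y]-\sigma[Y']|\le\sup|Y-Y'|$ gives
\eqref{eq:error}. The last two assertions follow because $\delta$ is a constant
multiple of $\epsilon$. \hfill$\square$

\subsection*{E. Proof of Proposition~\ref{prop:opt}}

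The limits $\bar L$ of policies with $\wb=\ws$ are exactly the Borel functions
$L$ of $W$ with values in $[l_1^\star,l_2^\star]$ that satisfy
\[
 \E[WL]=\E[W]\,(\ws_1l_1^\star+\ws_2l_2^\star)/\Pgo .
\]
Call these \emph{feasible}, and let $f(m)$ be the infimum of $\E[(L/W-m)^2]$
over feasible $L$. The function $\sqrt f$ is $1$-Lipschitz and tends to infinity
with $|m|$, so we may fix a minimizer $m$.

Put $L_\lambda=\clip_{[l_1^\star,l_2^\star]}(mW+\lambda W^3)$. As $\lambda$
ranges over $\mathbb R$, the quantity $\E[WL_\lambda]$ moves continuously from
$l_1^\star\E[W]$ to $l_2^\star\E[W]$. Choose $\lambda$ so that $L_\lambda$ is
feasible. Pointwise, $L_\lambda$ minimizes $(L/W-m)^2-2\lambda WL$ over
$L\in[l_1^\star,l_2^\star]$. Taking expectations shows that it attains $f(m)$.
Hence, for every feasible $L$,
\[
 \Var[L_\lambda/W]\le f(m)\le f(\E[L/W])\le\Var[L/W].
\]
The stated policy has $X=x(W)$, $\wb=\ws$, and $\bar L=L_\lambda$.
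Theorem~\ref{thm:main} gives the remaining claims. \hfill$\square$

\end{document}
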